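# Short Proofs for Backtracking Search with Component Caching

Claude

*Autonomous unpublished manuscript*

## Abstract

Counting the models of a propositional formula (#SAT) and inference in Bayesian networks (BAYES) are both sum-of-products problems. Bacchus, Dalmao, and Pitassi proved that backtracking search with a cache of solved components matches the standard exact algorithms for these problems, and can be much faster. In this paper we give short proofs of all parts of that result: the width bounds, the polynomial simulations, and the separation. The simulations come from two inductions and a count of the lowest calls in the search tree. The separation comes from a formula that stays connected along every path we need to examine. It also improves the original gap, to polynomial time against $2^{\Omega(n/\log n)}$, and it holds in the presence of unit propagation.

## 1. Introduction

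#SAT and BAYES are usually solved exactly by variable elimination (VE) (Dechter, 1999), recursive conditioning (RC) (Darwiche, 2001), or AND/OR search (Dechter & Mateescu, 2007). Bacchus, Dalmao, and Pitassi (2009), whom we cite as BDP, showed that backtracking search can do at least as well. Their main result has three parts. First, the algorithm #DPLL-Cache and its linear-space variant #DPLL-Space meet the standard bounds in terms of width. Second, they polynomially simulate the other algorithms on every formula. Third, the basic versions of the other algorithms cannot simulate them.

The difficulty in the first two parts is that backtracking explores a single tree. A call that branches on one component carries all the other unsolved components with it. It may solve them along the way, or be abandoned because one of them is unsatisfiable. BDP handle this with a separate argument for each bound. For the simulation they rewire an AND/OR tree into a decision tree along its leftmost solution subtrees, and then track the contents of the cache. For the separation they analyze the string-of-pearls formulas with a marking procedure and six cases.

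We deal with the single tree once, by two observations. A lowest branching call is never abandoned, so it always adds to the cache. And the components that a call carries are worked on in at most one of its two branches. The width bounds then reduce to the usual counting of contexts, and the simulations reduce to one inequality. For the separation we encode the indirect storage access function (Breitbart, Hunt, & Rosenkrantz, 1995) so that decomposition never applies. No result of BDP is assumed. The only substantial theorem we cite is the approximation algorithm for tree width, which BDP also use, and we need it only to make one bound deterministic.

The paper is organized as follows. Section 2 defines width and reviews the standard algorithms. Section 3 presents the backtracking algorithms and their width bounds. Section 4 gives the simulations and the separation. Section 5 discusses related work, and Section 6 concludes. Proofs are in the appendix. Theorems 1–3, 5 and 6 are those of BDP and keep their original numbers.

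## 2. Background

### 2.1 Formulas and Components

A *formula* is a set of clauses. The input is $F$, with $n\ge2$ variables, and $G|_\rho$ is the formula $G$ reduced by the partial assignment $\rho$. A formula is *obvious* if it has no clauses or contains the empty clause $\Box$. Its *value* is the fraction of assignments that satisfy it. We put $[G]=1$ if $G$ is satisfiable and $[G]=0$ otherwise.

The *components* of a formula are its maximal sets of clauses connected through shared variables. In particular, $\{\Box\}$ is a component by itself. We identify a list of variable-disjoint components with its union, whose value is the product of the values of the members. Running times include reading the input.

### 2.2 Complexity Measures

A *branch decomposition* of $F$ is a rooted binary tree with the clauses at its leaves. A leaf is labeled by the variables of its clause, and an inner node by the variables that occur both below it and elsewhere. The *branch width* $w$ is the minimum, over such trees, of the largest label size.

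A *tree decomposition* is a rooted tree of sets of variables, called bags, such that the variables of each clause lie in some bag and the bags containing any one variable form a subtree. Replacing each inner label of a branch decomposition by the union of its children's labels gives a tree decomposition. Hence $F$ has one with bags of size at most $2w$. It follows that $F$ has at most $n2^{O(w)}$ clauses, so the bounds below absorb any polynomial in the input length.

Robertson and Seymour (1995) showed that if there is a tree decomposition with bags of size at most $t$, then one with bags of size $O(t)$ can be found deterministically in time $n^{O(1)}2^{O(t)}$.

**Definition 1 (Pseudo tree)** A *pseudo tree* for $F$ is a rooted forest on the variables such that the variables of each clause lie on one root-to-leaf path. Its *height* is the largest number of variables on such a path. The *context* of $x$ is the set of proper ancestors of $x$ that share a clause with a variable in the subtree of $x$.

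### 2.3 Exact Algorithms and Their Traces

**VE** eliminates the variables in a chosen order. To eliminate $x$, it multiplies the clauses and tables that mention $x$, sums out $x$, and replaces them by the resulting table.

**RC** follows a branch decomposition. At each node it tries all assignments to the unset variables shared by the two subtrees, and solves the two sides separately.

**AND/OR search** follows a pseudo tree. It branches on the root variable, evaluates the clauses that have become fully set, and solves the subtrees separately.

RC and AND/OR search each have a *Space* version with no cache and a *Cache* version that reuses solved subproblems. Their *Cache*$^+$ versions may also reorder, dynamically, the variables set between two consecutive splits. **DDP** (Bayardo & Pehoushek, 2000) branches on any variable of its current formula, solves components separately, and has no cache. **#DPLL** branches on any variable until the formula is obvious, and neither splits nor caches. The search algorithms may stop evaluating a product at a zero factor, and may apply unit propagation to their current subproblem.

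Following Huang and Darwiche (2007), we study these algorithms through their traces.

**Definition 2 (Trace)** A *trace* for $F$ is a finite rooted acyclic graph whose nodes are labeled by formulas, with $F$ at the root. A node labeled $G$ is of one of three kinds.

- A *leaf*: $G$ is obvious.
- A *decision node* on a variable $x$, which need not occur in $G$: the two children are labeled $G|_{x=0}$ and $G|_{x=1}$.
- A *product node*: $G$ is a union of variable-disjoint factors, which need not be connected. The children are labeled by factors, and they include either all the factors or an unsatisfiable one.

The trace is *ordered* if there is a linear order of the variables with the following property. Whenever the variable of a decision node occurs in its label, it is the first variable of that label or occurs there in a unit clause.

**Lemma 1** An execution of any algorithm above yields a trace of size polynomial in its running time. The trace is a tree for RC-Space, AND/OR-Space, DDP and #DPLL. It is ordered for VE and for the Space and Cache versions of RC and AND/OR search.

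## 3. Using DPLL with Caching

### 3.1 The Algorithms

**#DPLL-SimpleCache** is #DPLL with a cache of the whole formulas it has solved. The other two algorithms cache components. A component is *known* if it is cached or is $\{\Box\}$. A list is *known* if all its members are known, or if some member is known to have value 0. The procedure below is started on the components of $F$.

**Algorithm 1:** #DPLL-Cache and #DPLL-Space

```
Count(Φ)
1  if Φ is known, return
2  drop the known members of Φ
3  choose a member φ and a variable x of φ; let R list the other members
4  for b = 0, 1:
5      Ψ_b := the components of φ|x=b
6      Count(Ψ_b, R)                        // one call on the joined list
7      if Ψ_b is known, v_b := its value
8  if v_0 and v_1 are both set, cache φ with value (v_0 + v_1)/2
9  (#DPLL-Space only) delete the members of Ψ_0 and Ψ_1 from the cache
```

This is Algorithm 8 of BDP with its cache reads made explicit. The tests in lines 7 and 8 abandon $\phi$ when an unsatisfiable member of $R$ has cut the work short, as BDP's proof of their Theorem 5 prescribes. We read $v_0$ at once so that a later deletion cannot lose it. Cached values are clearly correct.

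A call that reaches line 3 *branches on* $\phi$. The running time is polynomial in the input length and the number of branchings.

**Lemma 2** Known members of $\Phi$ stay known during Count$(\Phi)$, and $\Phi$ is known when the call returns.

### 3.2 The Cost of a Single Search Tree

Our first observation holds however the choices in line 3 are made.

**Lemma 3** If #DPLL-Cache branches on $D$ distinct components, then it branches at most $nD$ times.

Our second observation compares Count with a search that solves components separately. A *rule* selects a variable in every component other than $\{\Box\}$, and orders the components of every formula. Count *follows* the rule if it orders its lists accordingly, with $\Psi_b$ before $R$, and always branches on the first unknown member using the selected variable.

Given a rule, define a multiset $B(\Phi)$ of components. It is empty for the empty list and for $\{\Box\}$, and otherwise

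$$B(\phi)=\{\phi\}+B(\Psi_0)+B(\Psi_1),\qquad B(\phi,R)=B(\phi)+[\phi]\,B(R).$$

Here $+$ is multiset union and $\Psi_b$ is as in line 5. Thus $B$ records the branchings of a cache-free search that solves components one at a time and stops at the first unsatisfiable one.

**Lemma 4** If #DPLL-Cache or #DPLL-Space follows a rule, then the multiset of components branched on during Count$(\Phi)$ is contained in $B(\Phi)$.

### 3.3 Width Bounds

Applied to rules that follow a pseudo tree, these lemmas give Theorems 2 and 3. Theorem 1 comes from the same kind of counting.

**Theorem 1** A deterministic version of #DPLL-SimpleCache solves #SAT in time $2^{O(w\log n)}$.

**Theorem 2** A deterministic version of #DPLL-Cache solves #SAT in time $n^{O(1)}2^{O(w)}$.

**Theorem 3** A deterministic version of #DPLL-Space solves #SAT in time $2^{O(w\log n)}$ and linear space.

For the space bound the input is a $k$-CNF with $k$ fixed, as in BDP. The proof also shows how to remove this restriction. As is usual for these algorithms, an index or a numerical value occupies one unit of space.

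### 3.4 Other Sum-of-Products Problems

Theorems 1–3 hold for any sum-of-products problem whose variables have at most $r$ values, for fixed $r$. A component is now a set of functions connected through unset variables, together with the values of their set variables. Fully set functions are known constants. Line 4 runs over all values of $x$, and line 8 takes the sum.

Call a problem satisfiable if some assignment makes none of its functions zero. Store this bit with each cached value, and use it for the zero test. For BAYES the bit just says that the value is nonzero. The proofs then apply with $r+1$ in place of 3. In the proof of Lemma 4, $R$ is known after the first satisfiable branch.

## 4. Comparing the Algorithms

Let $\mathit{Time}[A](F)$ be the least running time of $A$ on $F$ over all its choices, such as the order, the decomposition or the branching variables. We say that $A$ *polynomially simulates* $A'$ if $\mathit{Time}[A](F)$ is bounded by a fixed polynomial in $\mathit{Time}[A'](F)$.

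**Theorem 4** If $F$ has a trace with $N$ decision nodes, then some execution of #DPLL-Cache branches at most $nN$ times. If the trace is a tree, then #DPLL-Cache and #DPLL-Space each have an execution that branches at most $N$ times.

Together with Lemma 1, this gives all the simulations at once.

**Theorem 5** Each of VE, RC-Cache, RC-Cache$^+$, AND/OR-Cache and AND/OR-Cache$^+$ is polynomially simulated by #DPLL-Cache. Each of RC-Space, AND/OR-Space and DDP is polynomially simulated by #DPLL-Space.

The converse fails for the algorithms with ordered traces.

**Theorem 6** There are formulas with $n$ variables and length $n^{O(1)}$ that #DPLL, #DPLL-Space and #DPLL-Cache solve in polynomial time, but on which VE, RC-Space, RC-Cache, AND/OR-Space and AND/OR-Cache need time $2^{\Omega(n/\log n)}$. So no algorithm in the second group polynomially simulates any algorithm in the first.

## 5. Relation to Other Work

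Pseudo trees are due to Freuder and Quinn (1985). Bounding the number of subproblems by counting contexts is the standard analysis of RC and AND/OR search (Darwiche, 2001; Dechter & Mateescu, 2007). Obtaining small height from balanced separators is also standard (Bodlaender, Gilbert, Hafsteinsson, & Kloks, 1995; Bayardo & Miranker, 1995). Korhonen and Järvisalo (2021) use tree decompositions to guide branching in a practical counter. We claim no novelty for the counting in Appendix A.2.

Traces are now a common tool for studying model counters. For example, Beyersdorff, Hoffmann, and Kasche (2025) characterize modern counters by annotated decision-DNNF circuits. The algorithm usually analyzed in this literature solves components in separate recursions (Huang & Darwiche, 2007; Capelli, 2017), so the difficulty of a single tree does not arise there. We know of no proof of Theorem 5 other than that of BDP. Lemmas 3 and 4 and the cost function in the proof of Theorem 4 are our replacement for it.

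Beame and Liew (2015), Capelli (2017), and Calì and Razgon (2025) prove later separations between free and structured representations. The closest to Theorem 6 is that of Calì and Razgon, who develop a fooling-set method for ordered decision diagrams with conjunction nodes. The upper bounds in these separations are stated for representations that share subgraphs, whereas Theorem 6 needs a small decision tree.

Indirect storage access is a textbook example of a function with small decision trees and large ordered decision diagrams (Breitbart et al., 1995; Wegener, 2000). We take from that work both the function and the idea of finding a block that a prefix of the order misses. What we add is that its natural clause encoding stays connected, so product nodes need no analysis.

## 6. Final Remarks

The width bounds and the simulations rest on the same fact: carrying unsolved components through a single search tree costs no more branchings than solving them one at a time. The separation needs only a formula in which one query determines where to look next.

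Our separation replaces the string-of-pearls formulas, so it does not reprove the lower bound for that particular family. Nor do we treat BDP's informal remark on simulating arbitrary deterministic implementations. Their question of whether Theorem 6 extends to the Cache$^+$ algorithms and DDP is not addressed here.

## Appendix A. Proofs

### A.1 Lemmas on Traces and Backtracking

**Proof of Lemma 1.** For the search algorithms, label each subproblem by its clauses reduced by the current assignment. Setting a variable gives a decision node, a split gives a product node, and a cache hit gives an edge to the node that solved the same subproblem. Without a cache the result is a tree. A loop of RC over several variables is a tree of decision nodes, and a single clause is evaluated by a chain of them. A step of unit propagation is a decision node with one child a leaf.

In the basic versions of AND/OR search, order the variables by depth in the pseudo tree. In those of RC, order them by the depth of the node at which they are set, which is the lowest common ancestor of their clauses. Break ties in a fixed way, and arrange each loop in that order. Apart from unit propagation, every decision on a variable of the label is then on its first variable.

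For VE, let $F_x$ be the set of input clauses absorbed, directly or through earlier tables, by the table made when $x$ is eliminated. For each entry $\alpha$ of this table, make a decision node on $x$ labeled $F_x|_\alpha$. Its children are product nodes. Their factors are the clauses multiplied at this step, now fully set, and the formulas for the relevant entries of the tables multiplied at this step. These factors are variable-disjoint, because all clauses containing an eliminated variable are absorbed by the same table. The root is the product of the final constants. This trace is ordered by the reverse of the elimination order. $\square$

**Proof of Lemma 2.** A call inserts or deletes only formulas on the variables of its unknown members. This gives the first claim.

For the second, use induction on the number of variables. After each recursive call, $(\Psi_b,R)$ is known. Known members of $R$ remain so, by the first claim and because line 9 involves only variables of $\phi$. If one of them has value 0, we are done. Otherwise both $v_b$ are set, so $\phi$ is cached. Then either $\phi$ has value 0, or some $v_b$ is nonzero and all members of $R$ were known after that call. $\square$

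**Proof of Lemma 3.** Call a branching call *lowest* if both its recursive calls return at line 1. In such a call the members of $R$ stay unknown, so both lists $\Psi_b$ are known and $\phi$ is cached. Two lowest calls are never nested, so the later one starts after the earlier one has cached its component. They therefore branch on different components, and there are at most $D$ of them. Every branching call lies on the path from the root to a lowest call, and each such path has at most $n$ calls. $\square$

**Proof of Lemma 4.** Use induction on the number of variables of $\Phi$, with arbitrary correct cache contents. Assume that $\Phi$ is not known. The members dropped in line 2 are then satisfiable, so $B(\Phi)$ contains

$$B(\phi,R)=\{\phi\}+B(\Psi_0)+B(\Psi_1)+[\phi]\,B(R).$$

The call itself contributes $\{\phi\}$. By induction, recursive call $b$ contributes at most $B(\Psi_b,R)=B(\Psi_b)+[\Psi_b]B(R)$. This suffices unless both $\Psi_0$ and $\Psi_1$ are satisfiable. In that case Lemma 2 shows that $R$ is known after the first call. The second call then either returns at once or drops all of $R$ and behaves as Count$(\Psi_1)$. So it contributes at most $B(\Psi_1)$. $\square$

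### A.2 Complexity Results

Fix a pseudo tree. Two variables that share a clause are comparable in it. Hence every component of a restriction of $F$, other than $\{\Box\}$, has a *top* variable that is an ancestor of all its other variables. The *top rule* selects this variable, and lists components by the indices of their top variables, with $\{\Box\}$ first.

**Lemma 5** Suppose the pseudo tree has height $h$ and contexts of size at most $\kappa$. Under the top rule, $B(F)$ has at most $n3^h$ elements, of which at most $n3^\kappa$ are distinct.

**Proof:** Each element $\phi$ is reached, in the recursion defining $B(F)$, by a sequence of assignments $\rho$. If $x$ is its top variable, then $\phi$ is the component of $x$ in $F|_\rho$. The pair $(x,\rho)$ determines the path through the recursion: always enter the component containing $x$, and take the branch given by $\rho$. Each variable set by $\rho$ was the top of a component containing $x$, so it is a proper ancestor of $x$. Each ancestor is 0, 1 or unset, which gives the first bound.

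Let $F_x$ consist of the clauses of $F$ that meet the subtree of $x$. All clauses of $\phi$ come from $F_x$, so $\phi$ is also the component of $x$ in $F_x|_\rho$. This depends only on $x$ and on the restriction of $\rho$ to the context of $x$, which gives the second bound. $\square$

**Lemma 6** (a) A pseudo tree with contexts of size $O(w)$ can be found in time $n^{O(1)}2^{O(w)}$. (b) A pseudo tree of height $O(w\log n)$ can be found in time $2^{O(w\log n)}$ and linear space.

**Proof:** (a) Compute a tree decomposition with bags of size $O(w)$. Let $\beta(x)$ be the highest bag containing $x$. Make $y$ an ancestor of $x$ if $\beta(y)$ is a proper ancestor of $\beta(x)$, or if they are the same bag and $y$ has the smaller index. The highest bags of a clause's variables all lie at or above a bag containing that clause, so this is a pseudo tree. A variable in the context of $x$ occurs in a bag at or above $\beta(x)$ and in a bag at or below it. It therefore belongs to $\beta(x)$.

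(b) Join two variables if they share a clause, and let $U$ be a connected set of variables. In a tree decomposition with bags of size at most $2w$, take a lowest bag whose subtree contains more than half of $U$. After removing this bag, each connected piece of $U$ lies within one child's subtree or avoids the whole subtree. So each piece has size at most $|U|/2$.

We can thus find a set $Z\subseteq U$ of size at most $2w$ with this halving property by trying subsets in order of size. This takes $n^{O(w)}$ time and does not require knowing the decomposition. Put $Z$ on a path, and hang below it the trees built in the same way for the pieces. Starting from the components of $F$ gives a pseudo tree of height at most $2w(1+\log_2 n)$. We need store only the trial subset and a parent or point of attachment for each variable. $\square$

**Proof of Theorem 1.** Take the pseudo tree of Lemma 6(b), of height $h$, and branch on the variable of the current formula that is first in preorder. Suppose we branch on $x$ in $F|_\rho$. Then $\rho$ sets only variables before $x$, and each surviving clause comes from a clause $C$ of $F$ with a variable $z$ at or after $x$. Any variable of $C$ before $x$ is an ancestor of $z$. Since subtrees are intervals in preorder, it is also an ancestor of $x$. So $F|_\rho$ is determined by $x$ and the restriction of $\rho$ to the ancestors of $x$. There are at most $n3^h$ such formulas, and each is branched on at most once. $\square$

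**Proof of Theorem 2.** Follow the top rule for the pseudo tree of Lemma 6(a). By Lemmas 4 and 5, at most $n3^{O(w)}$ distinct components are branched on. By Lemma 3, there are at most $n^2 3^{O(w)}$ branchings. $\square$

**Proof of Theorem 3.** Follow the top rule for the pseudo tree of Lemma 6(b). By Lemmas 4 and 5, there are at most $n3^{O(w\log n)}$ branchings.

It remains to bound the space. By line 9, every component in a list or in the cache is a component of $F$ or belongs to some $\Psi_b$ of an active call. Record it by that call, the bit $b$, one of its variables, and its cached value if any. Its clauses can be recomputed in linear space from $F$ and the stack of assignments. The lists share their tails, with known members skipped instead of removed.

Since $\phi$ is connected, each member of $\Psi_b$ other than $\{\Box\}$ contains a variable that shares a clause with $x$. So $|\Psi_b|$ is at most $k$ times the number of occurrences of $x$ in $F$. The active calls branch on different variables, so the total number of records is linear in the length of $F$.

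If clause length is unbounded, delete $\Psi_0$ as soon as line 7 has read it. This affects none of the proofs. The recorded components that are not being branched on are then variable-disjoint, so there are $O(n)$ records. $\square$

### A.3 Comparing the Algorithms

**Proof of Theorem 4.** At each decision node whose variable occurs in the label, take the component of the label that contains this variable. Let $P$ be the set of these components, so that $|P|\le N$.

Define a cost $c$ by induction on the number of variables. Put $c(\{\Box\})=0$. For any other component put

$$c(\phi)=\begin{cases}1+\min_{x\in\mathrm{var}(\phi)}\big(c(\phi|_{x=0})+c(\phi|_{x=1})\big)&\text{if }\phi\in P,\\ \infty&\text{otherwise.}\end{cases}$$

For a formula $G$ with components $G_j$ put

$$c(G)=\begin{cases}\sum_j c(G_j)&\text{if $G$ is satisfiable,}\\ \min\{c(G_j): G_j\text{ is unsatisfiable}\}&\text{otherwise.}\end{cases}\tag{1}$$

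By grouping components, (1) holds for every splitting of $G$ into variable-disjoint factors.

Consider the rule that selects a minimizing variable and lists a cheapest unsatisfiable component first whenever there is one. For this rule the recursions for $c$ and $B$ agree: if $c(G)$ is finite, then $B(G)$ has exactly $c(G)$ elements, all in $P$. By Lemmas 3 and 4, it now suffices to show that $c(F)$ is finite, and at most $N$ if the trace is a tree.

Let $t(u)$ be the number of decision nodes in the tree obtained by unfolding the trace from node $u$. We prove by induction from the leaves that $c(G)\le t(u)$, where $G$ is the label of $u$. At a leaf $c(G)=0$. At a product node the claim follows from (1). At a decision node on $x$ we need

$$c(G)\le 1+c(G|_{x=0})+c(G|_{x=1}).\tag{2}$$

This is trivial if $x$ does not occur in $G$. Otherwise write $G=\phi\cup R$, where $\phi$ is the component of $x$, and put $\phi_b=\phi|_{x=b}$. Since $\phi\in P$,

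$$c(\phi)\le1+c(\phi_0)+c(\phi_1).\tag{3}$$

Suppose that $R$ is satisfiable. With $0\cdot\infty=0$, equation (1) gives $c(G)=c(\phi)+[\phi]c(R)$ and $c(G|_{x=b})=c(\phi_b)+[\phi_b]c(R)$. So (2) follows from (3) and $[\phi]\le[\phi_0]+[\phi_1]$.

Suppose that $R$ is unsatisfiable. Then $c(G)\le c(R)$, so (2) holds if $c(G|_{x=b})=c(R)$ for some $b$. If not, (1) shows that both $\phi_b$ are unsatisfiable and that $c(G|_{x=b})=c(\phi_b)$. Then $\phi$ is unsatisfiable, so $c(G)\le c(\phi)$, and (3) gives (2). $\square$

**Proof of Theorem 6.** Let $d\ge1$ and $q=2^d$. Take a vector $s$ of $d$ *selector* variables, and for each $i\in\{0,1\}^d$ a *block* $Y_i$ of $2d$ variables. There are $2dq\le 2^{2d}$ block variables, so we can give each block variable $y$ its own address $a(y)\in\{0,1\}^{2d}$. For every $i$ and every block variable $y\notin Y_i$, the formula $F$ contains the clause

$$C_{i,y}:\qquad \big(s=i\ \wedge\ Y_i=a(y)\big)\ \rightarrow\ y .$$

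It has $n=d+2dq$ variables and polynomial length, and $q=\Theta(n/\log n)$.

*Upper bound.* Branch on $s$ and then on the selected block, skipping variables that no longer occur. At most one unit clause remains. So #DPLL branches fewer than $2^{3d+1}=2q^3$ times. Its trace is a tree, so Theorem 4 gives the same bound for #DPLL-Space and #DPLL-Cache.

*Lower bound.* By Lemma 1, it suffices to show that every ordered trace for $F$ has at least $2^{q-1}$ nodes. Let $A$ consist of the first $q-1$ block variables in the order. Some block $Y_i$ is disjoint from $A$. Fix $\alpha\in\{0,1\}^A$, and let $\tau$ be $\alpha$ together with $s=i$.

Consider $G=F|_\rho$ for any $\rho\subseteq\tau$. Every unset block variable $y\notin Y_i$ occurs in $G$, through $C_{i,y}$. There is such a variable, because $2d(q-1)>|A|$. Every clause of $G$ contains all the unset selectors, and if there are none it contains all the variables of $Y_i$. So $G$ is connected, is not obvious, and has no unit clause on a block variable.

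Now walk down from the root, keeping a label of this form.

- At a product node, one factor is $G$ and the others have no clauses. Move to the child labeled $G$.
- At a decision on a variable not in $G$, move to either child and leave $\rho$ unchanged.
- At a decision on a variable of $G$ that $\tau$ sets, follow $\tau$.

The walk never reaches a leaf. It therefore stops at a decision on a block variable $z\notin A$ that occurs in the label $G$. This variable is in no unit clause, so it is the first variable of $G$. Any unset variable of $A$ would occur in $G$ and precede $z$. Hence $\rho$ sets all of $A$.

This label determines $\alpha$. For $y\in A$, setting the remaining selectors according to $i$ and setting $Y_i=a(y)$ reduces $G$ to $\{\Box\}$ if $\alpha(y)=0$, and to the formula with no clauses if $\alpha(y)=1$. So the $2^{q-1}$ walks end at different nodes. $\square$

The lower bound also applies to #DPLL-Cache with a static variable order, as BDP's does. Its final cache gives an ordered trace, with a decision node for each cached component and product nodes for $F$ and for the lists $\Psi_b$ used to compute the cached values.
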